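\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\bm{\xi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Element-based Formation Control on Triangulated Disks: the Threshold of Four Boundary Agents}
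\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which triangulated disks keep the rotation-invariant element-based controller of Cao and Xie, with its original area weights, free of spurious local minima for every planar reference shape.
The answer depends only on the boundary.
Without leaders, the condition is that the boundary has at most four agents, whatever the number and the connections of the interior agents.
The controller then converges from almost every initial configuration, for almost every reference.
With two or more leaders, all fixed at their reference positions on the boundary, the condition is that every boundary edge contains a leader.
Convergence is then almost global for every reference, and it is global and exponential when all boundary agents are leaders.
Conversely, every triangulated disk that violates the relevant condition has an open set of convex references for which an open set of initial configurations never approaches the target.
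Two exactly solvable examples illustrate the results.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{F}{ormation} control without a common compass is usually carried out by descending a potential that is invariant under rigid motions~\cite{oh2015}.
Such a potential is not convex.
A central issue is therefore whether the agents find the desired shape when they start far from it.

Existing guarantees follow two main routes.
The first keeps a static, undirected gradient law.
Distance-based laws on triangulated Laman graphs attain the prescribed distances almost globally, but leave each triangle free to be reflected~\cite{chen2017}.
Signed areas remove this ambiguity for three or four agents~\cite{anderson2017}.
Laws that fit a rotation to each clique were studied in~\cite{aranda2016,sakurama2019}, with global stability established in~\cite{aranda2016} for a particular class of rigid graphs.
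The second route changes the architecture.
It uses directed hierarchies~\cite{sugie2020,liu2021} or, most recently, internal phase variables and messages between neighbors, which give almost global convergence on any tree~\cite{zhao2026,bautista2026}.

A different potential comes from elasticity and computer graphics: the squared distance of the deformation gradient to the rotations, known as the as-rigid-as-possible energy~\cite{sorkine2007,chao2010}.
Cao and Xie~\cite{cao2026} turned it into a static, undirected and communication-free controller on a simplicial complex, and proved local convergence.
For a continuous, simply connected planar body with free boundary, Pinkall and Tervooren~\cite{pinkall2017} showed that the equilibria of this energy that are stable in their sense are rigid motions.
That result does not cover finite formations, where simple connectivity turns out to be insufficient.

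The controller of~\cite{cao2026} weights each element by its area.
This choice is made there for consistency with mechanics, and plays no role in the local analysis.
We ask what it does globally: \emph{on which triangulations does this controller, without any tuning, avoid wrong shapes whatever the reference?}
To our knowledge the question has not been considered.
With area weights, the sums of the deformation gradients and of their determinants telescope to the boundary, and we find that the boundary alone decides.
For triangulated disks in the plane, we make two contributions.
\begin{enumerate}
\item With at most one leader, the energy has no spurious local minimum for any reference if and only if the boundary has at most four agents.
Convergence is then almost global for almost every reference (Theorem~\ref{thm:free}).
This covers every maximal planar graph, of any size.
\item With two or more leaders, all on the boundary, the energy has no spurious local minimum for any reference if and only if every boundary edge contains a leader.
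Convergence is then almost global for every reference (Theorem~\ref{thm:leaders}).
\end{enumerate}

Section~\ref{sec:problem} sets up the problem, and Sec.~\ref{sec:energy} rewrites the energy in terms of the boundary.
The theorems and their relation to earlier work are in Sec.~\ref{sec:theo}.
Section~\ref{sec:examples} works out two examples, and Sec.~\ref{sec:conclusion} concludes.
The longer proofs are in the Appendix.

\emph{Notations:} We identify $\R^2$ with $\C$ and write $\ii$ for the imaginary unit.
Points are read as real column vectors when they appear in matrices.
A bar denotes entrywise conjugation, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|_F$ is the Frobenius norm.
The words ``null'' and ``almost every'' refer to Lebesgue measure.

\section{Problem Formulation}
\label{sec:problem}
Let $N$ agents have positions $\p=(p_1,\dots,p_N)\in\C^N$.
They are the vertices of a collection $\E$ of triangular elements, and the desired shape is a reference $\q\in\C^N$.

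\begin{assumption}[Disk Topology]
\label{ass:disk}
The elements form an oriented simplicial complex homeomorphic to a closed disk.
\end{assumption}

\begin{assumption}[Embedded Reference]
\label{ass:embed}
The straight-line drawing of $\E$ with vertices $\q$ is an embedding, and its triangles are non-degenerate and counterclockwise.
\end{assumption}

Both assumptions hold for the planar Delaunay triangulations used in~\cite{cao2026}.
For a given $\E$, a \emph{reference} is any $\q$ satisfying Assumption~\ref{ass:embed}.
The references form an open subset of $\C^N$.
The configuration $\p$ is unrestricted and may be folded or collapsed.
We write $B$ for the number of agents on the boundary cycle, including any that lie in the middle of a straight side.

Let $w_e$ be the reference area of element $e$.
Let $\F_e(\p)\in\R^{2\times2}$ be its deformation gradient, that is, the linear part of the affine map sending $q_i$ to $p_i$ for $i\in e$.
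The rotation-invariant energy of~\cite{cao2026} is
\begin{equation}
\label{eq:V}
\begin{aligned}
V(\p)&=\sum_{e\in\E}w_e\Psi(\F_e(\p)),\\
\Psi(\F)&=\min_{\mathbf R\in\SO(2)}\|\F-\mathbf R\|_F^2 .
\end{aligned}
\end{equation}

A possibly empty set $\LL$ of \emph{boundary} agents are leaders and stay at their reference positions.
The other agents, of which there is at least one, are followers and obey
\begin{equation}
\label{eq:flow}
\dot p_i=-\nabla_{p_i}V(\p),\qquad i\notin\LL .
\end{equation}
The state space is $\X=\{\p : p_i=q_i\text{ for }i\in\LL\}$, and we use the follower positions as its coordinates.
By \cite[Lemma~1]{cao2026}, the zero set of $V$ in $\X$ is the target set
\begin{equation*}
\M=\X\cap\{\zeta\q+\tau\mathbf 1 : |\zeta|=1,\ \tau\in\C\}.
\end{equation*}
It equals $\{\q\}$ when $|\LL|\ge2$.
A local minimizer of $V$ on $\X$ is \emph{spurious} if it lies outside $\M$.

The triangle inequality gives, for every unit vector $z$,
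\begin{equation}
\label{eq:lower}
\Psi(\F)\ge(\|\F\|_F-\sqrt2)^2,\qquad \Psi(\F)\ge(|\F z|-1)^2 .
\end{equation}
Hence the sublevel sets of $V$ in $\X$ are compact, modulo translations if $\LL=\emptyset$.

We call $\p$ \emph{regular} if every $\F_e(\p)$ has a unique nearest rotation, and \emph{singular} otherwise.
The energy is analytic at regular points.
Unless stated otherwise, solutions of \eqref{eq:flow} are classical solutions in the regular set.

\begin{definition}
The system is \emph{almost globally convergent} if, for almost every $\p(0)\in\X$, the solution exists for all $t\ge0$ and converges exponentially to a point of $\M$.
\end{definition}

\begin{definition}
A \emph{trap} is an open set $\U\subset\X$, invariant under translations if $\LL=\emptyset$, such that
\begin{equation}
\label{eq:trap}
0<\inf_{\U}V<\inf_{\partial\U}V .
\end{equation}
\end{definition}

If $\U$ is a trap, the minimum of $V$ over its closure is attained inside $\U$, at a spurious local minimizer.
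Moreover, solutions starting in the nonempty open set $\{\p\in\U : V(\p)<\inf_{\partial\U}V\}$ never leave $\U$.
A trap therefore rules out almost global convergence.

\section{Element-based Energy and the Boundary}
\label{sec:energy}
This section expresses the energy in complex coordinates and records what the area weights contribute.
The splitting below, and the use of the signed area to eliminate its anticonformal part, are known from the continuous theory~\cite{pinkall2017}.

\subsection{Complex Form of the Deformation Gradient}
Write $\F_e(\p)z=a_e(\p)z+b_e(\p)\bar z$.
The coefficients $a_e$ and $b_e$ are complex-linear in $\p$ and vanish at $\mathbf 1$.
The pair $(a_e,b_e)$ equals $(1,0)$ at $\q$ and $(0,1)$ at $\bar\q$.
Dropping the index $e$, one has
\begin{equation*}
\|\F\|_F^2=2|a|^2+2|b|^2,\qquad \det\F=|a|^2-|b|^2 .
\end{equation*}
Rotations are the maps with $|a|=1$ and $b=0$, so $\Psi=2(|a|-1)^2+2|b|^2$.
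Thus $\p$ is regular exactly when no $a_e(\p)$ vanishes.
We put $r=|a|$ and, at regular points, $u=a/r$.

Let $W=\sum_e w_e$, and let $\av{g}=W^{-1}\sum_e w_eg_e$ denote the average over the elements.
The normalized energy is
\begin{equation}
\label{eq:f}
f=\frac{V}{2W}=\av{|b|^2+(r-1)^2}.
\end{equation}
For a direction $\x\in\C^N$, write $\alpha=a(\x)$ and $\beta=b(\x)$.
At a regular point,
\begin{equation*}
|a+t\alpha|=r+t\re(\bar u\alpha)+t^2\frac{(\im\bar u\alpha)^2}{2r}+O(t^3).
\end{equation*}
Consequently,
\begin{align}
f(\p+t\x)={}&f(\p)+2t\re\av{\bar b\beta+(\bar a-\bar u)\alpha}\notag\\
&+t^2H_{\p}(\x)+O(t^3),\label{eq:first}\\
H_{\p}(\x)={}&\av{|\alpha|^2+|\beta|^2-(\im\bar u\alpha)^2/r}.\label{eq:hess}
\end{align}

\begin{lemma}
\label{lem:singular}
No singular point is a local minimizer of $V$ on $\X$.
\end{lemma}
\begin{proof}
By \eqref{eq:f}, there is a quadratic polynomial $Q$ such that
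\begin{equation}
\label{eq:dc}
V=Q-4\sum\nolimits_e w_e|a_e| .
\end{equation}
Suppose $a_e(\p)=0$.
The direction $\x=\q-\p$ is tangent to $\X$ and has $a_e(\x)=1$.
Since every term of the sum in \eqref{eq:dc} is convex,
\begin{equation*}
V(\p+t\x)+V(\p-t\x)-2V(\p)\le O(t^2)-8w_et,
\end{equation*}
which is negative for small $t>0$.
\end{proof}

\subsection{Boundary Identities}
Let $\mathbf J$ be the clockwise quarter turn.
When $B\le4$, number the boundary agents $1,2,3,4$ counterclockwise, listing the last one twice if $B=3$, and set
\begin{equation*}
\D(\p)=[\,p_3-p_1,\ p_4-p_2\,]\in\R^{2\times2}.
\end{equation*}

\begin{lemma}
\label{lem:boundary}
Let Assumption~\ref{ass:disk} hold, and let all triangles of $\q$ be non-degenerate and counterclockwise.
For every $\p\in\C^N$,
\begin{align}
W\av{\F}&=\tfrac12\sum\nolimits_{(i,j)}(p_i+p_j)\bigl(\mathbf J(q_j-q_i)\bigr)^{\top},\label{eq:meanF}\\
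W\av{\det\F}&=\tfrac12\sum\nolimits_{(i,j)}\det[\,p_i,p_j\,],\label{eq:area}
\end{align}
where the sums run over the oriented boundary edges.
If $B\le4$, then
\begin{equation}
\label{eq:balance}
\av{\F}=\D(\p)\D(\q)^{-1},\qquad \av{\det\F}=\det\av{\F},
\end{equation}
and
\begin{equation}
\label{eq:f4}
f=|\av b|^2-|\av a|^2+2\av{r^2}-2\av r+1 .
\end{equation}
\end{lemma}
\begin{proof}
For a single triangle, \eqref{eq:meanF} is the divergence theorem and \eqref{eq:area} is the formula for the signed area.
On summing over the elements, the interior edges cancel.

Let $B\le4$.
The right side of \eqref{eq:meanF} is then
\begin{equation*}
\tfrac12(p_3-p_1)\bigl(\mathbf J(q_4-q_2)\bigr)^{\top}-\tfrac12(p_4-p_2)\bigl(\mathbf J(q_3-q_1)\bigr)^{\top}.
\end{equation*}
So $\av{\F}=\D(\p)\mathbf C$ for a matrix $\mathbf C$ independent of $\p$, and taking $\p=\q$ gives $\mathbf C=\D(\q)^{-1}$.
The right side of \eqref{eq:area} is $\frac12\det\D(\p)$, and in particular $W=\frac12\det\D(\q)$.
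This proves \eqref{eq:balance}.
Its second identity reads $\av{r^2}-\av{|b|^2}=|\av a|^2-|\av b|^2$, and substitution into \eqref{eq:f} gives \eqref{eq:f4}.
\end{proof}

The number four enters here.
Both the signed area of a quadrilateral and its mean deformation gradient depend only on its two diagonals.

\section{Theoretical Analysis}
\label{sec:theo}
We first state the convergence results.
We then describe the equilibria of formations with at most four boundary agents, and compare the results with existing ones.

\subsection{Properties of Convergence}
The vector field in \eqref{eq:flow} is discontinuous at singular points, so the usual saddle-avoidance theorems do not apply directly.
The next lemma, proved in Appendix~\ref{app:flow}, shows that the singular points can be ignored.

\begin{lemma}
\label{lem:flow}
Let Assumptions~\ref{ass:disk} and~\ref{ass:embed} hold.
For almost every $\p(0)\in\X$, the solution of \eqref{eq:flow} exists for all $t\ge0$ and converges to a regular equilibrium at which the Hessian of $V$ on $\X$ is positive semidefinite.
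If the limit lies in $\M$, the convergence is exponential.
\end{lemma}

The two main results are proved in Appendices~\ref{app:free} and~\ref{app:leaders}.

\begin{theorem}[At Most One Leader]
\label{thm:free}
Let $\E$ satisfy Assumption~\ref{ass:disk}, and let $|\LL|\le1$.
\begin{enumerate}
\item If $B\le4$, then no reference has a spurious local minimizer.
Moreover, the system is almost globally convergent for every reference outside the zero set of a nonzero real polynomial.
\item If $B\ge5$, there is a nonempty open set of references with strictly convex outline, each of which has a trap.
\end{enumerate}
\end{theorem}

\begin{theorem}[Two or More Leaders]
\label{thm:leaders}
Let $\E$ satisfy Assumption~\ref{ass:disk}, and let $\LL$ consist of at least two boundary agents.
\begin{enumerate}
\item Suppose every boundary edge contains a leader.
Then, for every reference, there is no spurious local minimizer, $\|\p(t)-\q\|$ is nonincreasing, and the system is almost globally convergent.
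\item Suppose some boundary edge joins two followers.
Then there is a nonempty open set of references with strictly convex outline, each of which has a trap.
\item Suppose all boundary agents are leaders.
Then, for every reference and every initial state, every Filippov solution satisfies
\begin{equation*}
\|\p(t)-\q\|\le \exp(-\nu\lambda t/8)\,\|\p(0)-\q\| .
\end{equation*}
Here $\nu=\min_e w_e/W$, and $\lambda>0$ is the minimum of $\sum_e w_e\|\F_e(\x)\|_F^2$ over unit vectors $\x$ that vanish on $\LL$.
\end{enumerate}
\end{theorem}

\begin{remark}
Any reference can be enclosed in a triangle of three additional agents, and its triangulation extended to that triangle.
By Theorem~\ref{thm:free}, the enlarged formation has no spurious local minimizer.
If leaders are used instead and $B\ge5$, the least number of boundary leaders that works for every reference is $\lceil B/2\rceil$.
Leaders can also do harm.
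For $B=4$, pinning two adjacent boundary agents creates traps for some references, whereas pinning two opposite ones, or none, never does.
\end{remark}

\subsection{Features of the Equilibria}
In this subsection $B\le4$ and $\LL=\emptyset$.
We show that an undesired equilibrium can always lower its energy by a displacement $\zeta\q$ with $\zeta\in\C$.
The decrease is of second order except in one very special situation.

\begin{proposition}
\label{prop:equilibria}
Let $\p\notin\M$ be a regular equilibrium with $H_{\p}\succeq0$.
Then
\begin{equation}
\label{eq:degenerate}
\begin{gathered}
\D(\p)=\mathbf 0,\qquad |a_e(\p)|=\tfrac12\quad\text{for all }e\in\E,\\
\av{\overline{a(\p)}^{\,2}a(\x)}=0\quad\text{for all }\x\in\C^N .
\end{gathered}
\end{equation}
Furthermore, $\p$ is not a local minimizer of $V$.
\end{proposition}
\begin{proof}
The hypotheses and conclusions are invariant under rotations of $\p$.
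We may therefore assume that $m=\av a$ is real and nonnegative.

\emph{Step 1: first-order conditions.}
Differentiate \eqref{eq:f4} along $\zeta\bar\q$, use \eqref{eq:first} along $\zeta\q$, and differentiate \eqref{eq:f4} along $\p$.
This gives, in turn,
\begin{equation}
\label{eq:moments}
\av b=0,\qquad \av u=m,\qquad 2\av{r^2}=m^2+\av r .
\end{equation}
In particular $m\le1$.
If $m=1$, then $u\equiv1$, so $\av r=\av{r^2}=1$ and \eqref{eq:f4} gives $f=0$.
Since $\p\notin\M$, we have $m<1$.
Expanding the square and using \eqref{eq:moments} yields
\begin{equation}
\label{eq:square}
0\le\av{|2a-m-u|^2}=1+m^2-2\av r .
\end{equation}

\emph{Step 2: a lower bound on $\av{1/r}$.}
Let $c=\re u\in[-1,1]$.
Then $\av{1\pm c}=1\pm m>0$, and \eqref{eq:square} gives
\begin{equation*}
\av{r(1\pm c)}=\av r\pm m\le\tfrac12(1\pm m)^2 .
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
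\Bigl\langle\frac{1\pm c}{r}\Bigr\rangle\ge\frac{(1\pm m)^2}{\av r\pm m}\ge2 .
\end{equation*}
Adding the two inequalities gives $\av{1/r}\ge2$.
Equality forces equality in \eqref{eq:square}, that is, $(2r-1)u\equiv m$.

\emph{Step 3: second-order conditions.}
By \eqref{eq:hess},
\begin{equation*}
\begin{aligned}
H_{\p}(\q)&=1-\av{(\im u)^2/r},\\
H_{\p}(\ii\q)&=1-\av{(\re u)^2/r}.
\end{aligned}
\end{equation*}
The sum of these is $2-\av{1/r}\le0$.
Since $H_{\p}\succeq0$, both vanish, and $(2r-1)u\equiv m$.
If $m>0$, then $u$ is real and $H_{\p}(\q)=1$, a contradiction.
Hence $m=0$ and $r\equiv\frac12$.
As $\av a=\av b=0$, \eqref{eq:balance} gives $\D(\p)=\mathbf 0$.

With $r\equiv\frac12$, formula \eqref{eq:hess} becomes
\begin{equation}
\label{eq:hessdeg}
H_{\p}(\x)=\av{|\beta|^2}+\re\av{\bar u^2\alpha^2}.
\end{equation}
Thus $0\le H_{\p}(\q+t\x)=2t\re\av{\bar u^2\alpha}+O(t^2)$ for $t$ of either sign.
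Applying this to $\x$ and $\ii\x$ gives $\av{\bar u^2\alpha}=0$, which completes \eqref{eq:degenerate}.

\emph{Step 4: descent at higher order.}
Since $\av a=0$ and $a=u/2$, \eqref{eq:f} gives
\begin{equation*}
f(\p+\zeta\q)-f(\p)=|\zeta|^2+1-\av{|1+2\zeta\bar u|}.
\end{equation*}
By Parseval's identity for $(1+z)^{1/2}$, the mean of $|1+z|$ on a circle $|z|=s<1$ is
\begin{equation*}
\sum_{k\ge0}\binom{1/2}{k}^2s^{2k}\ge1+\frac{s^2}{4}+\frac{s^4}{64}.
\end{equation*}
So the mean of $f(\p+\zeta\q)-f(\p)$ on $|\zeta|=\rho$ is at most $-\rho^4/4$ for every $\rho\in(0,\frac12)$.
Hence $\p$ is not a local minimizer.
\end{proof}

Equilibria satisfying \eqref{eq:degenerate} do occur, as Sec.~\ref{subsec:triangle} shows.
Their linearization has no unstable direction, so Lemma~\ref{lem:flow} does not exclude them as limits.
We exclude them for generic references by moving the reference in the direction of the equilibrium itself.

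\begin{proposition}
\label{prop:generic}
The references for which \eqref{eq:degenerate} has a solution $\p$ lie in the zero set of a nonzero real polynomial.
\end{proposition}
\begin{proof}
Consider the pairs $(\q,\p)$ such that all triangles of $\q$ are non-degenerate and counterclockwise and \eqref{eq:degenerate} holds.
They form a semialgebraic set, so its projection to the first factor is semialgebraic.
It suffices to show that this projection has empty interior.

Suppose not.
A semialgebraic projection has a semialgebraic section, and a semialgebraic map on an open set is $C^1$ on a dense open subset~\cite[Chs.~6 and~7]{dries1998}.
Hence there is a $C^1$ map $\varphi$ on a nonempty open set such that $\varphi(\q)$ solves \eqref{eq:degenerate} for $\q$.
Fix $\q$ in this set and put
\begin{equation*}
\p=\varphi(\q),\quad \q_t=\q+t\p,\quad \x=\tfrac{\mathrm d}{\mathrm dt}\varphi(\q_t)\big|_{t=0}.
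\end{equation*}
Below, $\F$, $a$, $b$, $\alpha=a(\x)$ and all averages refer to $\q$.

Since $\D(\varphi(\q_t))=\mathbf 0$, we have $\D(\x)=\mathbf 0$, and so $\av\alpha=0$ by \eqref{eq:balance}.
The deformation gradient from $\q_t$ to $\varphi(\q_t)$ is
\begin{equation*}
\F(\varphi(\q_t))\,(\mathbf I+t\F(\p))^{-1}.
\end{equation*}
Its derivative at $t=0$ is $\F(\x)-\F(\p)^2$, whose complex-linear coefficient is $\alpha-a^2-|b|^2$.
The complex-linear coefficient of the deformation gradient has modulus $\frac12$ for all $t$.
Therefore, on every element,
\begin{equation*}
\re(\bar u\alpha)=\re\bigl(\bar u(a^2+|b|^2)\bigr)=\bigl(\tfrac14+|b|^2\bigr)\re u .
\end{equation*}
Multiply by $\re u$ and average.
Using $\av\alpha=0$ and \eqref{eq:degenerate}, we get
\begin{equation*}
\bigl\langle(\tfrac14+|b|^2)(\re u)^2\bigr\rangle=\tfrac12\re\av{\alpha+\bar u^2\alpha}=0 .
\end{equation*}
Thus $\re u\equiv0$ and $\av{\bar u^2}=-1$.
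But the last condition of \eqref{eq:degenerate}, tested in the direction $\q$, gives $\av{\bar u^2}=0$.
This is a contradiction.
\end{proof}

\subsection{Connections with Existing Methods}
\subsubsection{Connection to Phase Synchronization}
Treat the element rotations $u_e$ as free unit complex numbers, and eliminate the positions:
\begin{equation}
\label{eq:g}
g(u)=\min_{\p\in\C^N}\av{|b(\p)|^2+|a(\p)-u|^2}.
\end{equation}
This is a Hermitian form in $u$ that vanishes on constants.
Building on~\cite{rakoto2024}, McRae~\cite[Thm.~2.2]{mcrae2025} proved that such a problem has no spurious second-order critical point if, after a diagonal preconditioning, the ratio of the largest to the second smallest eigenvalue is strictly less than~$2$.
Adding two Hessian directions, as in Step~3 above, is a standard device in that literature.

For $B\le4$, \eqref{eq:balance} gives
\begin{equation*}
g(u)=\av{|u|^2}-|\av u|^2-\tfrac12\av{|Pu|^2},
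\end{equation*}
where $P$ is the area-weighted orthogonal projection onto $\{a(\x):\av{a(\x)}=0\}$.
This space has dimension $N-3$, and there are $2N-B-2$ elements.
With at least one interior agent, the eigenvalues are therefore $0$, $\frac12$ and $1$.
The ratio is exactly~$2$, the first value that the criterion excludes.
Propositions~\ref{prop:equilibria} and~\ref{prop:generic} settle this borderline case for formations.

\subsubsection{Connection to Laplacian-based Methods and Elasticity}
The constant $\lambda$ in Theorem~\ref{thm:leaders} is the smallest eigenvalue of the follower block of the element Laplacian of~\cite{cao2026}.
With a pinned boundary, the compass-free nonlinear law thus shares the global exponential convergence of the Laplacian law.
Unlike small-strain uniqueness theorems for general elastic energies~\cite{spector2018}, this requires no bound on the strain and allows inverted elements.

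\subsubsection{Connection to General Weights}
Local convergence holds for arbitrary positive weights~\cite{cao2026}, but Theorem~\ref{thm:free} does not.
Take the pentagon of Lemma~\ref{lem:base}, enclose it in a triangle, and extend the triangulation.
Give the new elements the weights $\epsilon w_e$.
The hypotheses of Lemma~\ref{lem:persist} are immediate, so this formation with $B=3$ has a trap for small $\epsilon>0$.

\section{Analytical Examples}
\label{sec:examples}
Both examples are leaderless and have one interior agent.

\subsection{A Degenerate Saddle with Three Boundary Agents}
\label{subsec:triangle}
Let $\q$ be an equilateral triangle of inradius $1$ together with its center.
Let $\p$ place the three boundary agents at $0$ and the central agent at $1$.
Then $\D(\p)=\mathbf 0$ and $r\equiv\frac12$, so $\p$ is an equilibrium by \eqref{eq:f4}.
The three values of $u$ are $120^\circ$ apart, which gives $\av u=\av{u^2}=0$.

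Every direction can be written as $\x=\tau\mathbf 1+\zeta\q+\zeta'\bar\q+2s\p$ with complex coefficients.
Formula \eqref{eq:hessdeg} then gives
\begin{equation*}
H_{\p}(\x)=|\zeta'|^2+2(\re s)^2\ge0 .
\end{equation*}
So no argument based only on the Hessian can prove the first assertion of Theorem~\ref{thm:free}.

\subsection{A Spurious Minimum of the Regular Hexagon}
The traps built in the Appendix use thin elements, but spurious minima also occur with equilateral ones.
Let $\omega=\exp(\ii\pi/3)$, $q_0=0$ and $q_j=\omega^j$ for $j=1,\dots,6$.
Element $j$ consists of the center, agent $j$ and the next boundary agent.

Fix $p_0=0$.
For $l=0,\dots,5$, the mode $p_j=\omega^{(l+1)j}$ has $a_j=A_l\omega^{lj}$ and $b_j=C_l\omega^{(l+2)j}$, where
\begin{equation*}
|A_l|=\tfrac{2}{\sqrt3}\bigl|\sin\tfrac{(l+2)\pi}{6}\bigr|,\qquad |C_l|=\tfrac{2}{\sqrt3}\bigl|\sin\tfrac{l\pi}{6}\bigr| .
\end{equation*}
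The modes decouple in \eqref{eq:g}.
For $u_j=\sum_l\hat u_l\omega^{lj}$, one finds $g(u)=1-\sum_l\gamma_l|\hat u_l|^2$ with $\gamma_l=|A_l|^2/(|A_l|^2+|C_l|^2)$, that is,
\begin{equation*}
(\gamma_0,\dots,\gamma_5)=\bigl(1,\tfrac45,\tfrac12,\tfrac15,0,\tfrac12\bigr).
\end{equation*}
Take $u_j=\omega^j\exp(\ii\theta_j)$ with $\theta$ real and of mean zero.
Then
\begin{equation*}
g=\tfrac15+\tfrac1{10}|\hat\theta_1|^2+\tfrac9{10}|\hat\theta_2|^2+\tfrac45|\hat\theta_3|^2+O(\|\theta\|^3),
\end{equation*}
so $u_j=\omega^j$ is a local minimizer of $g$.

The corresponding minimizer $\p^*$ in \eqref{eq:g} has $a=\frac45u$, and hence $f(\p^*)=\frac15$.
Every nearby $\p$ satisfies $f(\p)\ge g(u(\p))\ge\frac15$.
Thus $\p^*$ is a spurious local minimizer.
Up to a rotation, $p_j^*=\frac{2\sqrt3}{5}\omega^{2j}$, so the boundary winds twice around the center.
By Theorem~\ref{thm:free}, no spurious minimizer remains once the hexagon is enclosed by three more agents.

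\section{Conclusions and Future Work}
\label{sec:conclusion}
For the area-weighted rotation-invariant controller on a triangulated disk, the boundary cycle determines whether some reference has a spurious local minimum.
With at most one leader, this happens exactly when the cycle has five or more agents.
With two or more boundary leaders, it happens exactly when two followers are adjacent on the cycle.

Several questions remain.
For the exceptional references of Proposition~\ref{prop:generic}, we have excluded spurious minima, but we have not shown that the degenerate saddles attract only a null set.
We have also not treated domains with holes, interior leaders, collision avoidance, or tetrahedral formations.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:flow}}
\label{app:flow}
If $\LL=\emptyset$, the flow preserves the centroid and commutes with translations.
In that case we replace $\X$ by the configurations with the same centroid as $\q$, and recover the statement by Fubini's theorem.
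So $\X$ is a complex affine space containing $\q$, of real dimension $n$ say, on which $V$ has compact sublevel sets.

Since $a_e(\q)=1$, the singular set $\Z$ is a finite union of affine subspaces of real dimension $n-2$.
It suffices to consider initial states in one sublevel set $\mathcal K$, which is forward invariant.
By \eqref{eq:dc}, $\|\nabla V\|$ is bounded by some $C$ on $\mathcal K\setminus\Z$.

\subsubsection{Almost no solution reaches $\Z$ in finite time}
By \eqref{eq:dc}, $V$ is a quadratic polynomial minus a convex function.
Hence there is $\Lambda\ge0$ such that, for regular $\p$ and $\p'$,
\begin{equation*}
(\nabla V(\p)-\nabla V(\p'))\cdot(\p-\p')\le\Lambda\|\p-\p'\|^2 .
\end{equation*}
A solution that ceases to exist at a finite time $\tau$ has a limit $\mathbf z\in\Z$.
Take two such solutions, with data $(\mathbf z,\tau)$ and $(\mathbf z',\tau')$, where $\tau\le\tau'\le T$.
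Gronwall's inequality, applied backward from the two end times, gives
\begin{equation*}
\|\p(0)-\p'(0)\|\le \exp(\Lambda T)\|\mathbf z-\mathbf z'\|+C|\tau-\tau'| .
\end{equation*}
The initial states of such solutions therefore form a Lipschitz image of a subset of $\Z\times[0,T]$, which has dimension $n-1$.
They form a null set for each integer $T$.

\subsubsection{Every other solution converges}
Kurdyka~\cite[Thm.~2]{kurdyka1998} proved that the gradient trajectories of a positive $C^1$ semialgebraic function on a bounded open semialgebraic set have finite length.
Apply this to $V+1$ on the regular part of an open sublevel set containing $\mathcal K$.
Each remaining solution converges to a point of $\mathcal K$.

\subsubsection{Almost no solution converges to $\Z$}
The Laplacian of $|a_e|$ on $\X$ is $\kappa_e/|a_e|$, where $\kappa_e>0$ unless $a_e\equiv1$, in which case $\kappa_e=0$.
By \eqref{eq:dc}, there is $\delta>0$ such that $\Delta V\le-1$ at all regular points of $\mathcal N=\{\min_e|a_e|\le\delta\}$.
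We now use volume expansion, in the spirit of~\cite{rantzer2001}.

Let $\Phi_t$ be the flow.
Let $\mathcal A$ be the Borel set of states whose solutions exist and stay in $\mathcal K\cap\mathcal N$ for all $t\ge0$.
Then $\Phi_t(\mathcal A)\subset\mathcal A$, while Liouville's formula gives $\mathrm{vol}\,\Phi_t(\mathcal A)\ge\exp(t)\,\mathrm{vol}\,\mathcal A$.
As $\mathcal A$ is bounded, it is null.
A solution converging to $\Z$ starts in $\Phi_k^{-1}(\mathcal A)$ for some integer $k$.
These sets are null, because $\Phi_k$ is a diffeomorphism between open sets.

\subsubsection{Almost no solution converges to a strict saddle}
A regular limit is an equilibrium.
Suppose its Hessian has a negative eigenvalue.
By the center-stable manifold theorem~\cite[Thm.~III.7]{shub1987}, it has a neighborhood such that the points whose forward $\Phi_1$-orbits stay in this neighborhood lie in a submanifold of positive codimension.
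As in~\cite{lee2019}, cover all such equilibria by countably many of these neighborhoods.
The solutions converging to them start in countably many preimages of null sets under the maps $\Phi_k$.
This proves the first assertion.

\subsubsection{The rate}
By symmetry it is enough to consider the limit $\q$, where $H_{\q}(\x)=\av{|\beta|^2+(\re\alpha)^2}$.
If this vanishes, then $\beta\equiv0$ and $\alpha$ is imaginary.
Two elements sharing an edge then have the same $\alpha$, so $\x$ is an infinitesimal rigid motion.
Thus the kernel of the Hessian on $\X$ is the tangent space of $\M$.
Near $\M$, both $V$ and $\|\nabla V\|^2$ are consequently comparable to the squared distance to $\M$.
So $V$ and $\|\dot\p\|$ decay exponentially. \hfill$\square$

\subsection{Construction of traps}
\label{app:traps}
We build a trap in two small formations, and then transfer it to larger ones by splitting vertices.

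\begin{lemma}
\label{lem:base}
Let
\begin{equation*}
(q_0,q_1,q_2,q_3,q_4)=(0,\ 1-\ii T,\ 3-\ii,\ 3+\ii,\ 1+\ii T).
\end{equation*}
For large $T$, each of the following strictly convex references has a trap:
\begin{enumerate}
\item the pentagon with elements $012$, $023$, $034$ and no leader;
\item the quadrilateral with elements $023$, $034$ and leaders $0$ and $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\F$ be the deformation gradient of element $023$, which has area $3$.
Let $x$ and $y$ be the lengths of its first and second columns, and set
\begin{equation*}
\U=\{\p\in\X:\ \det\F<0,\ y>1\}.
\end{equation*}
On $\U$ this element has $|b|>r$, so $\Psi(\F)\ge2(r-1)^2+2r^2\ge1$.
Hence $\inf_{\U}V\ge3$.

Let $\Gamma$ be the set of matrices with $|\F q_2|=|\F q_3|=\sqrt{10}$.
Equivalently, the columns are orthogonal and $9x^2+y^2=10$.
If $\F\in\Gamma$, $\det\F\le0$ and $y\ge1$, then $x\le1$ and $\F$ is a rotation times $\mathrm{diag}(-x,y)$.
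Thus $|a|=(y-x)/2$, $|b|=(x+y)/2$, and
\begin{equation}
\label{eq:hinge}
\Psi(\F)=(x+1)^2+(y-1)^2,\qquad x=\tfrac13\sqrt{10-y^2}.
\end{equation}
This equals $4$ at $y=1$ and exceeds $4$ at $x=0$.
Its derivative in $y$ at $y=1$ is $-4/9$.
So some $\F^*\in\Gamma$ with $\det\F^*<0$ and $y>1$ has $\Psi(\F^*)<4$.

Rotate $\F^*$ so that $\F^*q_2=q_2$.
Since $\F^*$ preserves the lengths of the edges $02$ and $03$, the other elements can be attached to them by rotations, at zero energy.
Hence $\inf_{\U}V\le3\Psi(\F^*)<12$ for every $T$.

It remains to show that $\liminf_{T\to\infty}\inf_{\partial\U}V\ge12$.
Take points of $\partial\U$ with bounded energy along a sequence $T\to\infty$.
By \eqref{eq:lower}, their matrices $\F$ are bounded, so we may assume that they converge.
The elements $012$ and $034$ have area $(3T-1)/2$.
By \eqref{eq:lower} again, $|p_2-p_0|$ and $|p_3-p_0|$ tend to $\sqrt{10}$.
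In the quadrilateral, the first of these lengths is fixed by the leaders.
The limit of $\F$ therefore lies in $\Gamma$ and satisfies $\det\F\le0$ and $y\ge1$, with equality in at least one of the two.
So $x=0$ or $y=1$, and \eqref{eq:hinge} gives $3\Psi(\F)\ge12$.
\end{proof}

\begin{lemma}
\label{lem:persist}
Let $V$ have a trap $\U\subset\X$.
Let $V_\epsilon$ be energies on $\X\times\C^k$, where $k\ge0$, and let $\Pi$ be the projection to $\X$.
Suppose that, as $\epsilon\to0$:
\begin{itemize}
\item[(a)] every $\p\in\X$ has lifts $\p_\epsilon\in\Pi^{-1}(\p)$ with $V_\epsilon(\p_\epsilon)\to V(\p)$;
\item[(b)] for each $C$, one has $V\circ\Pi\le V_\epsilon+o(1)$ uniformly on $\{V_\epsilon\le C\}$.
\end{itemize}
Then $\Pi^{-1}(\U)$ is a trap for $V_\epsilon$ when $\epsilon$ is small.
In particular, the references that have a trap form an open set.
\end{lemma}
\begin{proof}
For any nonempty $\mathcal S\subset\X$, the infimum of $V_\epsilon$ over $\Pi^{-1}(\mathcal S)$ tends to $\inf_{\mathcal S}V$.
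Indeed, (a) gives the upper bound, and (b) applied to near-minimizers gives the lower bound.
Apply this to $\U$ and $\partial\U$, noting that $\partial\Pi^{-1}(\U)=\Pi^{-1}(\partial\U)$.
The strict inequalities \eqref{eq:trap} persist.

For a perturbation of the reference, take $k=0$.
The energies converge uniformly on configurations with bounded edge lengths, and \eqref{eq:lower} bounds these lengths on $\{V_\epsilon\le C\}$.
So (a) and (b) hold.
\end{proof}

To \emph{contract} an agent $v$ into a neighbor $i$, delete the elements containing both, and replace $v$ by $i$ in the others.
Agent $i$ keeps its role as leader or follower.
We use two kinds of contraction.

\emph{Interior contraction.}
Let $v$ be an interior agent.
Its neighbors form a cycle.
The edges of $\E$ joining nonconsecutive vertices of this cycle run outside it and do not cross.
Hence some neighbor $i$ meets none of these chords: if there are chords, take $i$ strictly inside a shortest arc spanned by one.
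Contracting $v$ into $i$ replaces the elements around $v$ by a fan from $i$ whose diagonals are new edges.
The result is a triangulated disk with the same boundary cycle.

\emph{Boundary contraction.}
Suppose there is no interior agent and $B\ge4$.
Contracting any boundary edge $vi$ gives a triangulated polygon with one vertex fewer.
We allow this when $v$ is a follower, or when both $v$ and $i$ are leaders.

\begin{lemma}
\label{lem:split}
Let $\E'$ be obtained from $\E$ by one of these contractions.
If $\E'$ has a reference with strictly convex outline and a trap, then so does $\E$.
\end{lemma}
\begin{proof}
Keep the reference positions of $\E'$, and put $q_v=q_i+\epsilon d$, with the unit vector $d$ chosen as follows.

For an interior contraction, let $d$ bisect the angle of the fan at $q_i$, which lies in $(0,2\pi)$.
For small $\epsilon$, the point $q_v$ lies strictly on the inner side of every side of the polygon covered by the fan.
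Joining $q_v$ to the vertices of this polygon triangulates it.
We obtain a reference for $\E$ with the same outline.

For a boundary contraction, let $k$ be the other boundary neighbor of $v$.
Obtain $d$ by turning the direction of $q_k-q_i$ outward, by a positive angle smaller than the exterior angle at $q_i$.
For small $\epsilon$ the new outline is strictly convex.
All agents lie on it, so the drawing of $\E$ is an embedding.

In both cases, call an element $ivj$ \emph{thin}.
For each of the one or two thin elements, $d$ is not parallel to $q_j-q_i$, so its area is a positive constant times $\epsilon$.
The other elements correspond bijectively to those of $\E'$, and their reference triangles converge to those of $\E'$.
Let $V_\epsilon$ and $V$ be the energies of $\E$ and $\E'$.
We check the hypotheses of Lemma~\ref{lem:persist}.

For (a), set $p_v=p_i+\epsilon d$.
This equals $q_v$ when $v$ and $i$ are leaders.
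The deformation gradient of a thin element sends $d$ to $d$ and $q_j-q_i$ to $p_j-p_i$, so it does not depend on $\epsilon$.
The thin elements thus contribute $O(\epsilon)$, and the energy of the others tends to $V(\p)$.

For (b), let $V_\epsilon\le C$.
By \eqref{eq:lower}, a thin element has $\|\F\|_F=O(\epsilon^{-1/2})$.
Hence $|p_v-p_i|=\epsilon|\F d|=O(\epsilon^{1/2})$.
The other elements have uniformly bounded edge lengths.
Replacing $(q_v,p_v)$ by $(q_i,p_i)$ therefore changes their total energy by $o(1)$, uniformly, and turns it into $V\circ\Pi$.
Since the thin elements have nonnegative energy, (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
\label{app:free}
\subsubsection{Case $B\le4$}
First let $\LL=\emptyset$.
By Lemma~\ref{lem:singular}, a local minimizer is a regular equilibrium with $H_{\p}\succeq0$.
By Proposition~\ref{prop:equilibria}, it lies in $\M$.
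For a reference outside the set of Proposition~\ref{prop:generic}, every regular equilibrium with $H_{\p}\succeq0$ lies in $\M$.
Lemma~\ref{lem:flow} then gives almost global convergence.

Now let $|\LL|=1$.
Every configuration is a unique translate of a point of $\X$, and $V$ is invariant under translations.
So local minimizers on $\X$, and equilibria on $\X$ with positive semidefinite Hessian, have the same properties in $\C^N$.
The same argument applies.

\subsubsection{Case $B\ge5$}
First let $\LL=\emptyset$.
Remove all interior agents by interior contractions.
Then apply boundary contractions until five agents remain.
Every triangulated pentagon is a fan of three elements, so it is the first formation of Lemma~\ref{lem:base}.
Undoing the contractions one at a time with Lemma~\ref{lem:split} gives a reference for $\E$ with strictly convex outline and a trap.
By Lemma~\ref{lem:persist}, all nearby references have traps.

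These traps are invariant under translations.
Their intersections with $\X$ are therefore traps when $|\LL|=1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:leaders}}
\label{app:leaders}
\subsubsection{Every boundary edge contains a leader}
Let $\x=\p-\q$, so that $\alpha=a-1$ and $\beta=b$.
Since $\x$ vanishes at an endpoint of every boundary edge, \eqref{eq:area} applied to $\x$ gives
\begin{equation}
\label{eq:ab}
\av{|b|^2}=\av{|a-1|^2}.
\end{equation}
By \eqref{eq:flow}, \eqref{eq:first} and \eqref{eq:ab},
\begin{equation}
\label{eq:lyap}
\frac{\mathrm d}{\mathrm dt}\,\frac12\|\x\|^2=-4W\av\phi ,
\end{equation}
where, with $c=\re u$,
\begin{equation}
\label{eq:phi}
\begin{aligned}
\phi&=|a-1|^2+\re\bigl((\bar a-\bar u)(a-1)\bigr)\\
&=(1+c)(r-1)^2+(1-c)\,r(r+1).
\end{aligned}
\end{equation}
Thus $\phi\ge0$, and $\|\x\|$ is nonincreasing.

For $r>0$, $\phi$ vanishes only if $c=r=1$.
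At a regular equilibrium $\av\phi=0$, so $a\equiv1$, and $b\equiv0$ by \eqref{eq:ab}.
Hence $\q$ is the only regular equilibrium.
Lemmas~\ref{lem:singular} and~\ref{lem:flow} give the remaining assertions.

\subsubsection{Some boundary edge joins two followers}
Fix two such followers.
Remove the interior agents by interior contractions, and then all other followers by boundary contractions.
The leaders are now consecutive on the boundary.
Contract them into one another until two remain.

The result is a quadrilateral with two adjacent leaders, two adjacent followers and one diagonal.
This is the second formation of Lemma~\ref{lem:base} or its mirror image.
Conjugating both $\p$ and $\q$ preserves $V$, so the mirror image also has a trap.
Lemmas~\ref{lem:split} and~\ref{lem:persist} finish the argument as in Appendix~\ref{app:free}.

\subsubsection{All boundary agents are leaders}
Along a Filippov solution, the velocity is given at almost every time by the gradient formula in \eqref{eq:first}, with $u_e$ some point of the closed unit disk whenever $a_e=0$.
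Both lines of \eqref{eq:phi} equal $1+c$ in that case.
So \eqref{eq:lyap} and \eqref{eq:phi} hold at almost every time.

Let $\chi_e=1$ if $r_e\ge\frac12$, and $\chi_e=0$ otherwise.
If $r<\frac12$, \eqref{eq:phi} gives $\phi\ge2r^2$.
If $r\ge\frac12$, comparing \eqref{eq:phi} with
\begin{equation*}
2|a-1|^2=(1+c)(r-1)^2+(1-c)(r+1)^2
\end{equation*}
gives $\phi\ge\frac12|a-1|^2$.
With $\sigma=\av{|a-\chi|^2}^{1/2}$, we therefore have $\av\phi\ge\sigma^2/2$.

Since $\x$ vanishes on the boundary, \eqref{eq:meanF} gives $\av a=1$.
Hence $\mu=\av{1-\chi}$ satisfies $\mu=\av{a-\chi}\le\sigma$.
Also, either $\mu=0$ or $\mu\ge\nu$, so $\sqrt\mu\le\mu/\sqrt\nu$.
By the triangle inequality,
\begin{equation*}
\av{|a-1|^2}^{1/2}\le\sigma+\sqrt\mu\le2\sigma/\sqrt\nu .
\end{equation*}
Thus $\av\phi\ge\frac\nu8\av{|a-1|^2}$.

Finally, \eqref{eq:ab} gives
\begin{equation*}
4W\av{|a-1|^2}=\sum\nolimits_e w_e\|\F_e(\x)\|_F^2\ge\lambda\|\x\|^2 .
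\end{equation*}
Here $\lambda>0$, because the sum vanishes only for constant $\x$.
Substituting into \eqref{eq:lyap} yields $\frac{\mathrm d}{\mathrm dt}\|\x\|^2\le-\frac{\nu\lambda}{4}\|\x\|^2$, which is the stated bound. \hfill$\square$

\end{document}
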